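# A SHARP THRESHOLD FOR THE DIMENSION-FREE UNIFORM CONSISTENCY OF RADIAL KERNEL ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $g_n(x)=n^{-1}\sum_1^n\psi(\|x-X_i\|^2/h^2)$ be an unnormalized kernel estimate and let $b=\sup_x Eg_n(x)$. We ask when $nb/\log n\to\infty$ forces $\sup_x|g_n-Eg_n|/b\to0$ with probability one, however the dimension, the distribution and $h$ vary with $n$. Suppose the norm is Euclidean and $\psi$ is bounded, continuous at $0$, positive exactly on $[0,1)$, and convex or concave just below $1$. Then this happens if and only if $\psi$ is continuous and $\psi(t)=O(1-t)$, so the Epanechnikov kernel is the borderline case. For all continuous convex $\psi$ decreasing to zero we obtain an error bound with an absolute constant, and a version in which $h$ and $\psi$ depend on the data. For the $\ell^p$ norm and $\psi(t)=(1-t)_+^\alpha$, the critical $\alpha$ is $2$ for $p=1$, $\max(1,p-1)$ for $1<p<\infty$, and infinite for $p=\infty$. The critical case itself is decided only for $p=2$.

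## 1. Introduction

Consider independent observations $X_1,\ldots,X_n$ with law $\mu$ on $\mathbf R^d$, a norm $\|\cdot\|$, a bandwidth $h>0$ and a Borel function $\psi:[0,\infty)\to[0,1]$, called the profile. Put

$$g_n(x)=\frac1n\sum_{i=1}^n\psi(\|x-X_i\|^2/h^2),\qquad g(x)=\int\psi(\|x-y\|^2/h^2)\,\mu(dy),$$

$$b=\sup_x g(x),\qquad D_n=\sup_x|g_n(x)-g(x)|.$$

If $\psi(\|x\|^2)$ has a finite positive integral, the kernel density estimate $f_n$ is a constant multiple of $g_n$. Suppose also that $d$ is fixed, $\mu$ has a uniformly continuous density $f$, and $h\to0$. Then $b$ is of exact order $h^d$, and $\sup|f_n-f|\to0$ is equivalent to $D_n/b\to0$. Devroye and Wagner (1980) proved that this occurs with probability one for every Riemann integrable kernel of compact support when $nh^d/\log n\to\infty$, that is, when

$$nb/\log n\to\infty. \tag{1.1}$$

In this form their condition does not mention the dimension. It asks that the weighted count in the fullest window be much larger than $\log n$. Their Lemma 2, which centers balls at the sample points, is also free of the dimension, but their Lemma 1 costs a factor $(2n)^{2d}$. Our question is whether (1.1) alone is enough.

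Let $d$, $\mu$ and $h$ depend on $n$ in any way. We call $\psi$ *dimension-free* if (1.1) always implies

$$\sum_n P\{D_n>\varepsilon b\}<\infty\qquad\text{for all }\varepsilon>0, \tag{1.2}$$

and hence $D_n/b\to0$ w.p. 1. Since $\mu$ is arbitrary, this concerns the random error only, and not the bias. Measurability causes no difficulty below, because either $\psi$ is continuous or $\mu$ has finite support.

**Theorem 1.** *Let the norm be Euclidean. Suppose $\psi$ is continuous at $0$, positive on $[0,1)$, zero on $[1,\infty)$, and either convex or concave on some interval $(t_1,1)$. Then $\psi$ is dimension-free if and only if it is continuous and*

$$\psi(t)=O(1-t)\qquad\text{as }t\uparrow1. \tag{1.3}$$

**Remarks.** The profile $(1-t)_+^\alpha$ is dimension-free exactly when $\alpha\ge1$. The Epanechnikov kernel, $\alpha=1$, just qualifies, and the kernel uniform on a ball does not. The necessity proof does not use convexity or concavity, and it shows that even convergence in probability fails.

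Sufficiency rests on a bound which needs no condition on the support or the rate of decay. A *convex profile* will mean a continuous convex $\psi$ with $\psi(0)=1$ and $\psi(\infty)=0$. The Epanechnikov, triangular, biweight, Gaussian, Laplace and Cauchy kernels have such profiles.

**Theorem 2.** *There is an absolute constant $C$ such that, for every probability measure on a Euclidean or separable Hilbert space, every convex profile, and all $h$ and $n$,*

$$ED_n\le C\left(\sqrt{\frac{b\log(e/b)}{n}}+\frac{\log(e/b)}{n}\right). \tag{1.4}$$

If $\mu$ is uniform on $N\ge2$ widely separated points, $D_n$ is essentially the largest deviation among $N$ multinomial frequencies. The order of (1.4) is then attained for $n\ge N\log N$.

Devroye and Wagner work with the supremum norm and observe that other norms would serve. When the dimension varies, the choice matters. Put

$$\alpha_1=2,\qquad \alpha_p=\max(1,p-1)\quad(1<p<\infty),\qquad\alpha_\infty=\infty.$$

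**Theorem 3.** *Use the $\ell^p$ norm, $1\le p\le\infty$. Suppose $\psi$ is continuous, positive on $[0,1)$ and zero on $[1,\infty)$, and that for some $\alpha>0$ the ratio $\psi(t)/(1-t)^\alpha$ has a finite positive limit as $t\uparrow1$.*

(a) *If $\alpha>\alpha_p$, then $\psi$ is dimension-free.*

(b) *If $\alpha<\alpha_p$, it is not. There is a $c>0$ such that, for infinitely many $n$, some $d,\mu,h$ give $b\ge cn^{-\alpha/\alpha_p}$ and $D_n\ge cb$ w.p. 1.*

(c) *If $\alpha\le\alpha_p<\infty$, then (1.2) holds whenever $b\ge n^{-\gamma}$ for a fixed $\gamma<\alpha/\alpha_p$.*

Thus for finite $p$ and $\alpha<\alpha_p$, the count $nb$ that is needed jumps from $\log n$ to $n^{1-\alpha/\alpha_p+o(1)}$.

For fixed $d$ much is known. Condition (1.1) is essentially necessary (Deheuvels (1974)), compact support can be relaxed (Bertrand-Retali (1978)), and exact rates are available (Giné and Guillou (2002)). Kim, Shin, Rinaldo and Wasserman (2019) allow arbitrary $\mu$ and obtain rates governed by an intrinsic dimension, but their constants depend on $d$ and on Vapnik–Chervonenkis characteristics. A sampling bound of Zheng and Phillips (see Lee et al. (2019), Section 4.1) needs $nb$ large compared with $d\log(1/b)$. For positive definite kernels $ED_n\le Cn^{-1/2}$ in every dimension (Lopez-Paz et al. (2015)). That bound excludes the Epanechnikov kernel and needs $nb^2\to\infty$, which is the kind of condition Devroye and Wagner set out to remove.

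In practice the bandwidth is a function $H_n$ of the sample. Devroye and Wagner treated this case under $nH_n^{2d}/\log n\to\infty$, and Einmahl and Mason (2005) reached $nH_n^d/\log n\to\infty$ for regular kernels and fixed $d$. The next result allows any dimension, and lets the data choose the profile as well. Write $\hat b=\sup_xg_n(x)$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\mu$ be a probability measure on a Euclidean or separable Hilbert space, $0<\delta<1$, and $\Lambda=\log(en/\delta)$. With probability at least $1-\delta$, simultaneously for all $h>0$ and all convex profiles,*

$$D_n\le C\left(\sqrt{\min(b,\hat b)\,\Lambda/n}+\Lambda/n\right). \tag{1.5}$$

Take $\delta=n^{-2}$. However the bandwidth and the convex profile are selected, the observable condition $n\hat b/\log n\to\infty$ w.p. 1 then implies $D_n/\hat b\to0$ w.p. 1.

## 2. Details

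The constants $C,c>0$ may change from line to line, but never depend on $n,d,\mu$ or $h$. They are absolute in Lemmas 1 and 2 and Theorems 2 and 4. By scaling we take $h=1$ unless stated otherwise, and we write $\varepsilon_j=2^{-j}$. For points $y_1,\ldots,y_n$ and a profile $\phi$, let $V(\phi)\subset\mathbf R^n$ consist of $0$ and all vectors $(\phi(\|x-y_i\|^2))_{i\le n}$, and put

$$B(\phi)=\sup_x\sum_i\phi(\|x-y_i\|^2).$$

For a bounded subset $V$ of a Euclidean space let

$$w(V)=E\sup_{v\in V}\langle Z,v\rangle,\qquad R(V)=E\sup_{v\in V}|\langle\sigma,v\rangle|,$$

where $Z$ is a standard normal vector and $\sigma$ is a vector of independent random signs.

The main case is the Epanechnikov kernel. Put $\lambda_i(x)=1-\|x-y_i\|^2$ and cut $\lambda_i(x)_+$ into slices at dyadic heights. Locating the slice at height $\varepsilon$ costs entropy of order $\varepsilon^{-2}$, and we can afford only $\varepsilon^{-1}$. If $\bar y_I$ is the mean of the $y_i$, $i\in I$, then

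$$\sum_{i\in I}\lambda_i(\bar y_I)=\sum_{i\in I}\lambda_i(x)+|I|\,\|x-\bar y_I\|^2. \tag{2.1}$$

This is the identity behind the mean shift algorithm (Comaniciu and Meer (2002)). Its left side is at most $B(\phi)$, so the slice matters only when $x$ is within $O(\sqrt\varepsilon)$ of such a mean. That reduces the cost to $\varepsilon^{-1}$. Generic chaining on the set of means then lets us add the slices without loss.

We use the following known facts. For (A) to (C) and the first part of (E), see Ledoux and Talagrand (1991), Chapters 3, 4 and 6.

**(A)** (Sudakov–Fernique.) A map which does not increase Euclidean distances does not increase $w$.

**(B)** Let $V_a$ be countably many sets, with $V_a$ in the ball of radius $r_a$ about $0$, and let $\sum_ae^{-\beta_a}\le1$. There is a random variable $\zeta\ge0$ with $E\zeta\le2$ such that

$$\sup_{v\in V_a}\langle Z,v\rangle\le w(V_a)+r_a\big(\sqrt{2\beta_a}+\zeta\big)\qquad\text{for all }a.$$

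Indeed, Gaussian concentration and a union bound give $P\{\zeta>s\}\le e^{-s^2/2}$ for the least such $\zeta$.

**(C)** (Pajor and Tomczak-Jaegermann (1986).) For any seminorm $|\cdot|_*$, a Euclidean ball of radius $\rho$ is covered by at most $\exp(C\rho^2(E|Z|_*)^2/\delta^2)$ seminorm balls of radius $\delta$.

**(D)** (Majorizing measure theorem; Talagrand (2014), Theorem 2.4.1.) A finite set $T$ in a Euclidean space has subsets $T_k$, $k\ge0$, with $|T_k|\le2^{2^k}$ and $\sum_k2^{k/2}\operatorname{dist}(t,T_k)\le Cw(T)$ for all $t\in T$.

**(E)** If $0\in V$, then $R(V)\le Cw(V)$. Applying to every coordinate a Lipschitz function which vanishes at $0$ multiplies $R$ by at most twice its Lipschitz constant. Next, take a separable class of $[0,1]$-valued functions with means at most $b$. Let $D$ be its largest empirical deviation and $V$ its set of value vectors at the sample. Then $nED\le2ER(V)$, and by Bousquet (2002), with probability at least $1-e^{-\beta}$,

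$$D\le2ED+C\big(\sqrt{b\beta/n}+\beta/n\big). \tag{2.2}$$

Two lemmas carry the Euclidean case. Write $[s]_\varepsilon=\min(s_+,\varepsilon)$.

**Lemma 1.** *Let $A_1,\ldots,A_n$ be affine functions on a Euclidean space whose gradients $\xi_i$ have norm at most $1$. Let $\varepsilon>0$ and $1\le N\le n$. Suppose $U$ lies in a ball of radius $\rho$, and that for each $u\in U$ at most $N$ indices satisfy $A_i(u)\ge-\varepsilon/2$. Then*

$$w\big(\{([A_i(u)]_\varepsilon)_{i\le n}:u\in U\}\big)\le C(\rho+\varepsilon)\sqrt{N\log(en/N)}.$$

This is a Gaussian counterpart of the sharp margin bound of Larsen and Schalburg (2025). We give a separate proof.

**Lemma 2.** *In a Euclidean or Hilbert space, if $\phi$ is a convex profile and $B(\phi)\le B\le n$, then*

$$w(V(\phi))\le C\sqrt{B\log(en/B)}.$$

**Proof of Lemma 1.** Center the ball at $0$. For $r\ge0$ put $m_r=\log(en/N)+3r$, $\delta_r=2^{-r}\varepsilon/16$, and

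$$|u|_r=\Big(n^{-1}\sum_i|\langle u,\xi_i\rangle|^{m_r}\Big)^{1/m_r}.$$

Then $E|Z|_r\le\sqrt{m_r}$. By (C) we can assign to each $u\in U$ a point $z_r$ with $|u-z_r|_r\le\delta_r/e$, using at most $\exp(Cm_r4^r\rho^2/\varepsilon^2)$ points. Call $i$ bad at stage $r$ if $|A_i(u)-A_i(z_r)|>\delta_r$. By Markov's inequality at most $ne^{-m_r}\le Ne^{-3r}$ indices are bad. In particular $A_i(z_r)\to A_i(u)$ for every $i$.

Let $I_0=\{i:A_i(z_0)\ge-\varepsilon/4\}$. For $r\ge1$ let $I_r$ consist of the indices outside $I_0,\ldots,I_{r-1}$ with $|A_i(z_r)-A_i(z_{r-1})|>3\delta_r$. An index in $I_0$ is bad at stage $0$ or has $A_i(u)\ge-\varepsilon/2$. An index in $I_r$, $r\ge1$, is bad at stage $r$ or $r-1$. Hence $|I_r|\le CNe^{-3r}$. An index in no $I_r$ contributes nothing, since

$$A_i(u)\le-\varepsilon/4+3\sum_{r\ge1}\delta_r<0.$$

The set $I_r$ is determined by $z_0,\ldots,z_r$, so it has at most $\exp(Cm_r4^r\rho^2/\varepsilon^2)$ possible values. For a fixed $I$, our vectors restricted to $I$ have norm at most $\varepsilon\sqrt{|I|}$. By (A) their width is at most $\rho E\|\sum_IZ_i\xi_i\|\le\rho\sqrt{|I|}$. Apply (B) to the pairs $(r,I)$, with $\beta=Cm_r4^r\rho^2/\varepsilon^2+r+1$. The width in the lemma is then at most

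$$C\sum_{r\ge0}\sqrt{Ne^{-3r}}\big(2^r\rho\sqrt{m_r}+\varepsilon\sqrt{r+1}\big).$$

Since $2e^{-3/2}<1$, the lemma follows.

**Proof of Lemma 2.** Only the distances from $x$ to the $y_i$ matter, so we may work in finite dimension. Note that $B\ge1$, and put $L=\log(en/B)$. In the first two steps $\phi(t)=(1-t)_+$.

*Step 1: $x$ restricted to a ball of radius $2$.* Center this ball at $0$. Points with $\|y_i\|>3$ give zero coordinates. Delete them, and reduce $B$ to the number of remaining points if it exceeds that number. This does not increase $BL$, so we may assume that all $\|y_i\|\le3$.

Now $\lambda_i(x)$ is an affine function of $(x,\|x\|^2)$ with gradient of norm at most $7$, and $x\mapsto(x,\|x\|^2)$ is $7$-Lipschitz on the ball of radius $3$. Hence Lemma 1 applies there, with a larger constant, to the functions $\lambda_i-s$ for any fixed $s$.

Let $T=\{\bar y_I:|I|\ge B\}$. By convexity, $e^{\tau\langle Z,\bar y_I\rangle}\le B^{-1}\sum_{i\le n}e^{\tau\langle Z,y_i\rangle}$ for such $I$ and $\tau>0$. Therefore $w(T)\le\tau^{-1}\log(n/B)+9\tau/2$, which gives $w(T)\le C\sqrt L$. Take the sets $T_k$ of (D).

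Fix $x$, and let $J$ be the least $j\ge0$ such that

$$\#\{i:\lambda_i(x)\ge-\varepsilon_j\}\le2^jB.$$

Then $J\le2L$, and there is a $\bar y\in T$ with

$$\|x-\bar y\|\le5\cdot2^{-J/2}. \tag{2.3}$$

For $J=0$ any $\bar y\in T$ will do. For $J\ge1$ the set $I=\{i:\lambda_i(x)\ge-2\varepsilon_J\}$ has more than $2^{J-1}B$ elements, and (2.1) gives $\|x-\bar y_I\|^2\le B/|I|+2\varepsilon_J\le4\varepsilon_J$.

Since $\lambda_i\le1$,

$$(\lambda_i)_+=\sum_{j=1}^J[\lambda_i-\varepsilon_j]_{\varepsilon_j}+[\lambda_i]_{\varepsilon_J}.$$

Each of these $J+1$ slices has the form $[\lambda_i-s]_{\varepsilon_j}$ with $s\in\{\varepsilon_j,0\}$. For each slice, count the $i$ with $\lambda_i(x)-s\ge-\varepsilon_j/2$, and round the count up to the nearest number $N$ of the form $\min(2^mB,n)$, $m\ge0$. Then

$$\sum_{\rm slices}\varepsilon_jN\le CB. \tag{2.4}$$

To see this, note that $N$ is at most $B$ plus twice the count. For the first $J$ slices, the $\varepsilon_j$ not exceeding $2\lambda_i(x)$ sum to at most $4\lambda_i(x)_+$. For the last slice the count is at most $2^JB$.

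Put $d_k=\operatorname{dist}(\bar y,T_k)$, and let $k(j)$ be the least $k\ge0$ with $d_k\sqrt L\le\varepsilon_j2^{k/2}$. If $k(j)=k\ge1$, then $\varepsilon_j<\sqrt L\,d_{k-1}2^{-(k-1)/2}$, and all such $\varepsilon_j$ sum to at most twice this bound. By (D),

$$\sum_{j\ge0}\varepsilon_j2^{k(j)}\le2+4\sqrt L\sum_{k\ge0}2^{k/2}d_k\le CL. \tag{2.5}$$

By (2.3), for $k=k(j)$ the point $x$ lies within

$$\rho=5\cdot2^{-J/2}+\varepsilon_j2^{k/2}L^{-1/2}$$

of some $z\in T_k$. Give the slice the label $a=(J,j,s,N,k,z)$, and let $V_a$ be the set of slice vectors receiving label $a$ as $x$ varies. These vectors have norm at most $\varepsilon_j\sqrt N$. Since $N\ge B$, Lemma 1 gives $w(V_a)\le C(\rho+\varepsilon_j)\sqrt{NL}$. There are at most $CL^32^{2^k}$ labels with a given $k$, so (B) applies with $\beta_a=C(L+2^k)$. Thus for all $x$ at once,

$$\sum_iZ_i\lambda_i(x)_+\le C\sum_{\rm slices}\sqrt N\Big(2^{-J/2}\sqrt L+\varepsilon_j(\sqrt L+\zeta)+\varepsilon_j2^{k(j)/2}\Big).$$

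By (2.4), $\sqrt N\le C2^{j/2}\sqrt B$, so the first two terms give geometric series with total at most $C\sqrt B(\sqrt L+\zeta)$. The third term sums to at most $C\sqrt{BL}$ by the Cauchy–Schwarz inequality, (2.4) and (2.5). Taking expectations gives the bound $C\sqrt{BL}$.

*Step 2: unrestricted $x$.* Let $M(x)$ count the $y_i$ in the open unit ball about $x$. Put $\mathcal X_0=\{M>B\}$ and $\mathcal X_r=\{2^{-r}B<M\le2^{1-r}B\}$ for $r\ge1$. Every other $x$ gives the zero vector.

Points of $\mathcal X_r$ at mutual distances at least $2$ have disjoint open unit balls, so there are at most $2^rn/B$ of them. Hence that many balls of radius $2$ cover $\mathcal X_r$. The vectors coming from the part of $\mathcal X_r$ in one such ball have width at most $C\sqrt{BL}$ by Step 1, and squared norm at most $2^{1-r}B$. Fact (B), with $\beta=C(L+r)$, gives

$$w(V(\phi))\le C\sqrt{BL}+C\sup_r\sqrt{2^{-r}B(L+r)}\le C\sqrt{BL}.$$

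*Step 3: general convex profiles.* Every convex profile is a mixture

$$\phi(t)=\int\phi_s(t)\,\pi(ds),\qquad\phi_s(t)=(1-t/s)_+, \tag{2.6}$$

where $\pi(ds)=s\phi''(ds)$ is a probability measure on $(0,\infty)$ (Williamson (1956)). Put $\bar\pi(s)=\pi[s,\infty)$. Since $\phi_s$ increases with $s$, and $\pi\{s:\bar\pi(s)\le v\}\le v$ for all $v\ge0$,

$$\bar\pi(s)\phi_s\le\phi,\qquad\int\bar\pi(s)^{-1/2}\pi(ds)\le2. \tag{2.7}$$

So $B(\phi_s)\le\min(n,B/\bar\pi(s))$, and Step 2, rescaled, gives $w(V(\phi_s))\le C\sqrt{BL/\bar\pi(s)}$. Integration against $\pi$ finishes the proof.

The next lemma turns such bounds into consistency, and allows a continuous change of profile.

**Lemma 3.** *Let $\phi$ and $\psi=\phi\cdot\omega(\phi)$ be continuous profiles, where $\omega$ is continuous and positive on $[0,1]$. Consider any sequence of norms, laws and bandwidths for which the quantity $b$ of $\phi$ satisfies (1.1). Suppose that for each $\eta>0$, all large $n$ and all $y_1,\ldots,y_n$,*

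$$R(V(\phi))\le\eta\,(B(\phi)+nb). \tag{2.8}$$

*Then (1.2) holds for $\psi$.*

**Proof of Lemma 3.** Take $y_i=X_i$. By (E), $EB(\phi)\le nb+2ER(V(\phi))$. With (2.8) this gives $ER(V(\phi))=o(nb)$ and $EB(\phi)=O(nb)$. Choose a polynomial $\omega_1$ within $\eta$ of $\omega$ on $[0,1]$. The function $v\omega_1(v)$ is Lipschitz there and vanishes at $0$, so

$$R(V(\psi))\le\eta B(\phi)+C_\eta R(V(\phi)).$$

Hence $ED_n=o(b)$ for $\psi$. The values of $b$ for $\phi$ and $\psi$ are within constant factors of each other. Now use (2.2) with $\beta=2\log n$.

For other norms we need a substitute for (2.1). Fix $1\le p<\infty$ and put $\lambda_i(x)=1-\|x-y_i\|_p^p$. Let $S(x)$ be the collection of $y_i$ with $\lambda_i(x)>0$. If it is nonempty, let $1-\kappa(x)$ be its circumradius, that is, the least radius of a closed ball containing it.

**Lemma 4.** *Let $\theta>\alpha_p$ and $0<\eta,\varepsilon\le1$. The set of $x$ with $S(x)\neq\emptyset$ and $\kappa(x)\le\varepsilon/\eta$ can be partitioned into at most $\exp(C\varepsilon^{-\theta}\log(en))$ cells, on each of which every $(\lambda_i)_+$ varies by at most $\eta\varepsilon$. Here $C$ depends only on $p,\theta,\eta$.*

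**Proof of Lemma 4.** *Step 1: locating $x$.* If $p=1$, we use only that $x$ is within $\rho=1$ of some $z\in\{y_1,\ldots,y_n\}$.

Let $p>1$ and $q=\max(p,2)$, so that $\alpha_p=q-1$. Uniform convexity (Hanner (1956)) gives $\|(u+v)/2\|\le r'-c\|u-v\|^q$ whenever $\|u\|,\|v\|\le r'\le1$. Suppose a set with circumcenter $z$ and circumradius $r$ lies within distance $r'\le1$ of a point $z'$. Considering the midpoint of $z$ and $z'$, we get

$$c\|z-z'\|^q\le r'-r. \tag{2.9}$$

We follow the greedy construction of Bădoiu and Clarkson (2003). Let $S_1$ be one point of $S(x)$. Given $S_m$, with circumcenter $z_m$ and circumradius $r_m$, add a point of $S(x)$ farthest from $z_m$. Put $\Delta_m=1-\kappa(x)-r_m\in[0,1]$. The added point is at distance at least $1-\kappa(x)$ from $z_m$ and at most $r_{m+1}$ from $z_{m+1}$. So $\|z_{m+1}-z_m\|\ge\Delta_{m+1}$, and (2.9) yields

$$\Delta_m-\Delta_{m+1}\ge c\Delta_{m+1}^q.$$

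At most $1+C\delta^{1-q}$ of the $\Delta_m$ therefore lie in $(\delta,2\delta]$, and $\Delta_m\le\varepsilon$ for some $m\le C\varepsilon^{1-q}$. By (2.9) again, $c\|x-z_m\|^q\le\kappa(x)+\varepsilon$. Thus $x$ is within $\rho=C\varepsilon^{1/q}$ of one of at most $(n+1)^{C\varepsilon^{1-q}}$ points $z$.

For every $p$ we also have $\|x-z\|\le2$, since both points are within $1$ of a point of $S(x)$. Fix $z$ and move it to the origin. Only the $y_i$ with $\|y_i\|\le3$ need be considered.

*Step 2: a covering bound for linear functionals.* Let $\xi_1,\ldots,\xi_n$ lie in the unit ball of an $L^r$ space, $1<r<\infty$, and put $s=\min(r,2)$. We claim that the functionals $A$ of norm at most $1$ fall into at most

$$(2n+1)^{C\delta^{-s/(s-1)}} \tag{2.10}$$

classes, on each of which every $A\xi_i$ varies by at most $2\delta$. This is a mistake-bound argument of the kind used by Zhang (2002).

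The function $Q=\|\cdot\|^s$ satisfies $Q(v+\xi)\le Q(v)+Q'(v)\xi+C_0\|\xi\|^s$ (Xu (1991)). Put $\tau=(\delta/2C_0)^{1/(s-1)}$ and start at $v=0$. As long as $(A-Q'(v))\xi>\delta$ for some $\xi=\pm\xi_i$, replace $v$ by $v+\tau\xi$. Each move lowers $Q(v)-Av$ by at least $\tau\delta/2$. This quantity starts at $0$ and is never below $-1$, so there are at most $2/(\tau\delta)$ moves. At the end $|A\xi_i-Q'(v)\xi_i|\le\delta$ for all $i$. Classifying $A$ by the final $v$ proves (2.10).

*Step 3: linearizing the distance.* With superscripts denoting coordinates,

$$\|x-y\|^p=\|x\|^p+\|y\|^p+\sum_\nu G(x^\nu,y^\nu),\qquad G(u,t)=|u-t|^p-|u|^p-|t|^p.$$

Take a smooth $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $G_1=G\chi(|u/t|)$ and $G_2=G-G_1$, both being $0$ when $t=0$. They are homogeneous of degree $p$. For $t=\pm1$ they are locally Lipschitz in $u$, with

$$|G_1|+|u\,\partial_uG_1|\le C|u|\,I_{[|u|\le2]},\qquad|G_2|+|u\,\partial_uG_2|\le C|u|^{p-1}I_{[|u|\ge1]}.$$

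Choose $0<a_1<1$ and $p-1<a_2<p$. Let $(F,a)$ be $(G_1,a_1)$ or $(G_2,a_2)$, and put $r=p/(p-a)$. By these bounds and homogeneity, the functions

$$F_t^\pm(v)=e^{-av}F(\pm e^v,t),\qquad v\in\mathbf R,$$

have norm at most $C|t|^{p-a}$ in the Sobolev space $W^{1,r}(\mathbf R)$.

Regard $\xi(y)=(F^\pm_{y^\nu})_{\nu,\pm}$ as an element of the $\ell^r$ sum of copies of $W^{1,r}(\mathbf R)$, which is a subspace of an $L^r$ space. Then $\|\xi(y)\|^r\le C\|y\|^p$. Also

$$\sum_\nu F(x^\nu,y^\nu)=\sum_{\nu:\,x^\nu\ne0}|x^\nu|^aF_{y^\nu}^{\operatorname{sgn}x^\nu}(\log|x^\nu|).$$

Point evaluations are uniformly bounded on $W^{1,r}(\mathbf R)$, and the exponent conjugate to $r$ is $p/a$. By Hölder's inequality the right side is a linear functional of $\xi(y)$ with norm at most $C\|x\|^a\le C\rho^a$. Extend it to $L^r$ with the same norm. By (2.10), its values at all the $y_i$ are determined to within $\eta\varepsilon/3$ by a partition into at most

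$$\exp\big(C(\rho^a/\varepsilon)^{\max(p/a,\,2)}\log(en)\big)$$

classes.

For $p=1$ take $a_1=a_2=1/2$. The power of $1/\varepsilon$ is then $2$. For $p>1$ the power is $(1-a/q)\max(p/a,2)$. It tends to $q-1$ as $a\uparrow1$, and to $2(1-p/q)<1$ as $a\uparrow p$. So $a_1$ and $a_2$ can be chosen to make both powers less than $\theta$. Finally, $C/\varepsilon$ classes determine $\|x\|^p$ to within $\eta\varepsilon/3$. Intersecting the three partitions, for each $z$, proves the lemma.

**Proof of Theorem 1.** Suppose $\psi$ is continuous and satisfies (1.3). If $\psi$ is concave near $1$, then $\psi(t)/(1-t)$ increases to a finite positive limit, and we take $\phi(t)=(1-t)_+$. If $\psi$ is convex near $1$, choose $t_2\in(t_1,1)$, replace $\psi$ on $[0,t_2]$ by a supporting line at $t_2$, and normalize to obtain a convex profile $\phi$.

In both cases $\phi$ maps $[0,1]$ homeomorphically onto itself, and $\psi/\phi$ extends to a positive continuous function on $[0,1]$. So $\psi=\phi\cdot\omega(\phi)$ as in Lemma 3. By Lemma 2,

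$$R(V(\phi))\le C\sqrt{B(\phi)\log(en)}\le\eta B(\phi)+C\eta^{-1}\log(en).$$

Thus (1.1) implies (2.8), and $\psi$ is dimension-free.

Next suppose that $\psi$ is discontinuous at some $t_0>0$. There are $\delta>0$ and points $t'$ arbitrarily near $t_0$ with $|\psi(t')-\psi(t_0)|\ge\delta$. Let $\mu$ be uniform on the atoms $y_i=\sqrt{t_0/2}\,e_i$, $i\le2n$, in $\mathbf R^{2n+1}$. Given $s_i\in\{t_0,t'\}$, put $x^i=(t_0-s_i)/\sqrt{2t_0}$. If $t'$ is close enough to $t_0$, the last coordinate can be chosen so that $\|x\|^2=t_0/2$, and then $\|x-y_i\|^2=s_i$ for all $i$.

Taking all $s_i$ equal shows that $b\ge\delta$, so (1.1) holds. Now take $s_i=t_0$ at the observed atoms and $s_i=t'$ at the others, which make up at least half. This gives $D_n\ge\delta/2$, and (1.2) fails.

Finally suppose that (1.3) fails. Given $A\ge4$, choose $s\in(0,1/4]$ with $\psi(1-s)\ge As$. Put $m=\lfloor1/(2s)\rfloor$ and $h^2=(1-1/m)/(1-s)$, so that $0<h<1$. Let $\mu$ be uniform on $e_1,\ldots,e_N$ in $\mathbf R^N$. The mean of $m$ atoms is at squared distance $1-1/m$ from each of them, so

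$$b\ge m\psi(1-s)/N\ge A/(4N).$$

Since $k$ atoms have circumradius $\sqrt{1-1/k}$, a ball of radius $h$ contains at most $m_0=1/(1-h^2)$ atoms, whatever $N$ is.

Take $n=\lfloor\frac12N\log N\rfloor$. The number of unobserved atoms has mean asymptotic to $\sqrt N$ and variance at most its mean, so it exceeds $m_0$ with probability tending to one. On that event, the coordinates of any $x$ can be permuted so that all atoms within $h$ of it are unobserved. This preserves $g(x)$ and makes $g_n(x)=0$. Hence for large $N$,

$$P\{D_n\ge b\}\ge1/2,\qquad nb/\log n\ge A/9.$$

Let $A\to\infty$, with $N$ growing fast enough, and take $\mu$ to be a point mass for the remaining values of $n$. Then (1.1) holds and (1.2) fails.

**Proof of Theorem 2.** At the sample, $B=B(\psi)\le n(b+D_n)$. Since $B\log(en/B)$ increases on $(0,n]$, considering the cases $B\le nb$ and $B>nb$ gives

$$B\log(en/B)\le n(b+D_n)\log(e/b).$$

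By (E), Lemma 2 and Jensen's inequality,

$$ED_n\le C\sqrt{(b+ED_n)\log(e/b)/n}.$$

Solving for $ED_n$ gives (1.4).

**Proof of Theorem 3.** For (a) and (c) take $\phi(t)=(1-t^{p/2})_+^\alpha$. Then $\psi=\phi\cdot\omega(\phi)$ with $\omega$ continuous and positive, so it suffices to verify (2.8). Let $B=B(\phi)$, let $b$ refer to $\phi$, and fix $0<\eta\le1/2$. We have

$$(\lambda_i)_+^\alpha=\sum_{j\ge1}F_j(\lambda_i),\qquad F_j(\lambda)=[\lambda]_{2\varepsilon_j}^\alpha-[\lambda]_{\varepsilon_j}^\alpha.$$

Fix $x$ with $S(x)\ne\emptyset$. At the circumcenter of $S(x)$, each of its points has $\lambda_i\ge\kappa(x)$. Therefore $|S(x)|\,\kappa(x)^\alpha\le B$, counting multiplicities. Discard the $j$ for which $\varepsilon_j<\eta\max(\kappa(x),b^{1/\alpha})$. Summed over $i$ and $j$, the discarded terms total at most $(2\eta)^\alpha(B+nb)$.

For each remaining $j$, replace $x$ by a fixed representative of its cell in Lemma 4, with $\varepsilon=\varepsilon_j$. This changes $F_j(\lambda_i)$ by at most $C\eta\varepsilon_j^\alpha$, and not at all unless $\lambda_i(x)\ge\varepsilon_j/2$. The total change is at most $C\eta B$, where $C$ depends only on $\alpha$.

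Each vector $(F_j(\lambda_i))_i$ has squared norm at most $(2\varepsilon_j)^\alpha B$. A set of $M$ vectors of norm at most $r$ has $R\le r\sqrt{2\log(2M)}$. Hence

$$R(V(\phi))\le C(\eta+\eta^\alpha)(B+nb)+C_\eta\sqrt{B\log(en)}\sum_{j\ge1:\ \varepsilon_j\ge\eta b^{1/\alpha}}\varepsilon_j^{(\alpha-\theta)/2}.$$

In (a), choose $\alpha_p<\theta<\alpha$, so that the sum is bounded. In (c), choose $\theta>\alpha_p$ with $\gamma\theta<\alpha$, so that the squared sum is at most $C_\eta b^{1-\theta/\alpha}$. In both cases $\log(en)$ times the squared sum is $o(nb)$. Since $\eta$ is arbitrary, (2.8) follows.

For (b) with $p<\infty$ we use $N$ atoms $y_i$ of norm one. If $p\ge2$, they are the standard basis vectors of $\mathbf R^N$. If $p<2$, they are the coordinate functions in $L^p$ of the uniform probability on $\{-1,1\}^N$, a space isometric to $\ell^p$ of dimension $2^N$. Every permutation of the atoms extends to an isometry. The circumradius $r(k)$ of $k$ atoms does not depend on $N$, because coordinate projections and conditional expectations are contractions. We claim that

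$$r(k)\to1,\qquad r(k)\le1-ck^{-1/\alpha_p}. \tag{2.11}$$

Let $x$ be within $r<1$ of $k$ atoms. If $p\ge2$, then $k$ coordinates of $x$ are at least $1-r$, while $\|x\|\le2$. So $k(1-r)^p\le2^p$. If $p<2$, truncate $x$ to $[-1,1]$, which increases none of the distances. Its inner product with each of the $k$ atoms is then at least $1-r$, and Bessel's inequality gives $k(1-r)^2\le1$. This proves the first claim.

For the second we exhibit a center.

- If $p\ge2$, take $x=\tau\sum_1^ky_i$ with $\tau^{p-1}=1/(2k)$. Then $\|x-y_i\|^p\le1-\tau+k\tau^p=1-\tau/2$.
- If $1<p<2$, take the mean of the $k$ atoms. Its distance to each is at most the $L^2$ distance $\sqrt{1-1/k}$.
- If $p=1$, take $x=\operatorname{sgn}\sum_1^ky_i$. Its distance to each atom is $1-k^{-1}\|\sum_1^ky_i\|\le1-ck^{-1/2}$.

It follows from (2.11) that, for some $c'>0$,

$$r(2k)-r(k)\ge c'k^{-1/\alpha_p}\qquad\text{for infinitely many }k.$$

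Otherwise, for small $c'$ and large $k$, summing over $k,2k,4k,\ldots$ would contradict (2.11). For such a $k$ let $\mu$ be uniform on $N=4k$ atoms, and take $n=2k$ and $h=r(2k)$. An open ball of radius $h$ contains fewer than $2k$ atoms, and at least $2k$ atoms are unobserved. The permutation argument in the proof of Theorem 1 gives $D_n\ge b$. Since $\psi(t)\ge c(1-t)_+^\alpha$, evaluating $g$ at a circumcenter of $k$ atoms gives

$$b\ge c\big(1-r(k)^2/r(2k)^2\big)^\alpha\ge cn^{-\alpha/\alpha_p}.$$

For $p=\infty$ let $\mu$ be uniform on $e_1,\ldots,e_{2n}$ and $h=1$. Put $x^i=-1/2$ if $e_i$ is observed and $x^i=1/2$ otherwise. Then $g_n(x)=0$ and $g(x)\ge\psi(1/4)/2$, so both $b$ and $D_n/b$ are bounded away from zero. For every $p$, taking point masses for the remaining values of $n$ gives a sequence which satisfies (1.1) but not (1.2).

**Proof of Theorem 4.** First take $\psi(t)=(1-t)_+$, and write $V_h$, $B_h$ and $b_h$ to show the bandwidth. We claim that if $B_h\le B\le n$ for all $h$ in a set $\mathcal H$, then

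$$w\Big(\bigcup_{h\in\mathcal H}V_h\Big)\le C\sqrt{B\log(en)}. \tag{2.12}$$

Suppose some distance $\|y_i-y_k\|$ lies in $[h/(2n),2h]$. Round $h$ down to the nearest $h'=\frac12\|y_i-y_k\|(1+1/n)^m$, where $0\le m\le Cn\log(en)$. This changes each coordinate by at most $2/n$, and $B_{h'}\le B_h\le B$.

Suppose instead that there is no such distance, and that $\|x-y_k\|<h$. Every $y_i$ is then either farther than $2h$ from $y_k$, or within $h/(2n)$ of it. So the vector belonging to $x$ is, in each coordinate, within $1/n$ of a multiple of the indicator of a set $\{i:\|y_i-y_k\|\le r\}$. There are at most $n^2$ such sets.

Thus, up to $2/n$ in each coordinate, the union in (2.12) lies in at most $Cn^4$ sets, each of which is some $V_{h'}$ or a line segment. Each has radius at most $2\sqrt B$, and width at most $C\sqrt{B\log(en)}$ by Lemma 2. Now (B) gives (2.12).

For $0\le m\le\lceil\log_2n\rceil$ let $\mathcal H_m=\{h:b_h\le2^{-m}\}$, and let $D^{(m)}$ be the supremum of $D_n$ over $\mathcal H_m$. At the sample, $B_h\le n(2^{-m}+D^{(m)})$ on $\mathcal H_m$. As in the proof of Theorem 2, (2.12) yields

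$$ED^{(m)}\le C\big(\sqrt{2^{-m}\log(en)/n}+\log(en)/n\big).$$

Apply (2.2) with $\beta=\Lambda$ to each $m$. The exceptional events have total probability at most $\delta$. Every $h$ lies in some $\mathcal H_m$ with $2^{-m}\le2b_h+1/n$. Hence, outside those events,

$$D_n\le C\big(\sqrt{b\Lambda/n}+\Lambda/n\big) \tag{2.13}$$

for the Epanechnikov profile and all $h$ at once.

By (2.6), the estimate with any convex profile is a $\pi$-mixture of Epanechnikov estimates with bandwidths $h\sqrt s$. By (2.7) their means are at most $b/\bar\pi(s)$, and integration gives (2.13) for that profile, on the same event, with $C$ doubled. Finally, substitute $b\le\hat b+D_n$ in (2.13) and solve for $D_n$. This gives the bound with $\hat b$ in place of $b$, and (1.5) follows.

**Remark.** For continuous $\psi$ the counterexamples do not depend on the presence of atoms. Replacing each atom by a sufficiently narrow smooth bump changes $g_n$ and $g$ uniformly by as little as we please, so the failures also occur for uniformly continuous densities. For finite $p\ne2$ we have not decided whether profiles with $\alpha=\alpha_p$ are dimension-free. Our proof for $p=2$ uses (2.5), which relies on Euclidean geometry through (D).

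## References

[1] Bădoiu, M. and Clarkson, K. L. (2003). Smaller core-sets for balls. *Proceedings of the 14th ACM–SIAM Symposium on Discrete Algorithms*, 801–802.

[2] Bertrand-Retali, M. (1978). Convergence uniforme d'un estimateur de la densité par la méthode du noyau. *Rev. Roumaine Math. Pures Appl.*, **23**, 361–385.

[3] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, **334**, 495–500.

[4] Comaniciu, D. and Meer, P. (2002). Mean shift: a robust approach toward feature space analysis. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **24**, 603–619.

[5] Deheuvels, P. (1974). Conditions nécessaires et suffisantes de convergence ponctuelle presque sûre et uniforme presque sûre des estimateurs de la densité. *C. R. Acad. Sci. Paris Sér. A*, **278**, 1217–1220.

[6] Devroye, L. P. and Wagner, T. J. (1980). The strong uniform consistency of kernel density estimates. *Multivariate Analysis V* (P. R. Krishnaiah, Editor), 59–77. North-Holland.

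[7] Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics*, **33**, 1380–1403.

[8] Giné, E. and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **38**, 907–921.

[9] Hanner, O. (1956). On the uniform convexity of $L^p$ and $l^p$. *Arkiv för Matematik*, **3**, 239–244.

[10] Kim, J., Shin, J., Rinaldo, A. and Wasserman, L. (2019). Uniform convergence rate of the kernel density estimator adaptive to intrinsic volume dimension. *Proceedings of the 36th International Conference on Machine Learning*; arXiv:1810.05935.

[11] Larsen, K. G. and Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

[12] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer, Berlin.

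[13] Lee, J. C. H., Li, J., Musco, C., Phillips, J. M. and Tai, W. M. (2019). Finding the mode of a kernel density estimate. arXiv:1912.07673.

[14] Lopez-Paz, D., Muandet, K., Schölkopf, B. and Tolstikhin, I. (2015). Towards a learning theory of cause-effect inference. *Proceedings of the 32nd International Conference on Machine Learning*.

[15] Pajor, A. and Tomczak-Jaegermann, N. (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society*, **97**, 637–642.

[16] Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer, Heidelberg.

[17] Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Mathematical Journal*, **23**, 189–207.

[18] Xu, H.-K. (1991). Inequalities in Banach spaces with applications. *Nonlinear Analysis*, **16**, 1127–1138.

[19] Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, **2**, 527–550.
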